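# Finite-dimensional solutions of optimal trajectory tracking for analytic control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when optimal trajectory tracking has a finite-dimensional solution, meaning that the cost depends on the desired trajectory only through finitely many continuous functionals. The control systems are affine in the control, real analytic and strongly accessible on $\mathbb R^n$, and all state components are weighted. The input matrix may depend on the state and may have fewer than $n$ columns.

For a regularization parameter $\varepsilon>0$, and provided no trajectory escapes at finite cost, such a solution exists if and only if shifting the co-state by a gradient makes the optimality conditions linear. A single bounded uncontrolled trajectory then forces the drift to be affine. For $\varepsilon=0$ and independent, involutive input fields, the outer equations have such a solution if and only if Löber's linearizing assumption holds. For noise that enters with the control, and strong accessibility at every point, the linear form of the Bellman equation has such a solution if and only if the system is of Beneš–Yau type. The noise is not assumed to be additive or nondegenerate.

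---

***Introduction.*** A nonlinear system may respond linearly to optimal control. Take a particle with position $x$ and velocity $y$,
$$\dot x=y,\qquad \dot y=R(x,y)+u. \tag{1}$$
If the control $u$ is free of charge, it can cancel the force $R$, and the best approximation to a prescribed trajectory does not depend on $R$. Löber [1,2] developed this observation into exact solutions for a class of nonlinear tracking problems. His condition is sufficient, and it applies when the control cost vanishes.

Three questions remain. Is the condition necessary? Can exact solvability survive when control has a price? What happens with noise, if there are fewer controls than state components? In this letter we answer these questions for analytic systems, under the assumptions stated with each theorem.

The task is to minimize
$$\mathcal J=\frac12\int_{t_0}^{t_1}\Big[(x-x_d)^TS(x-x_d)+\varepsilon^2|u|^2\Big]dt,\qquad \dot x=R(x)+B(x)u, \tag{2}$$
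with $x\in\mathbb R^n$, $u\in\mathbb R^p$, $x(t_0)=x_0$ and $x(t_1)=x_1$. The constant matrix $S$ is symmetric and positive definite. The drift $R$ and the columns $B_k$ of $B$ are real analytic vector fields on $\mathbb R^n$. The optimality conditions are the state equation together with
$$\varepsilon^2u+B^T\lambda=0,\qquad -\dot\lambda=(\nabla R+\nabla B\,u)^T\lambda+S(x-x_d). \tag{3}$$
Their solutions are called extremals. For $\varepsilon=0$ they are the *outer equations* of Ref. [1].

Let $\mathcal P(x)$ be the $S$-orthogonal projector onto the range of $B(x)$, and let $\mathcal Q=1-\mathcal P$. The *linearizing assumption* of Ref. [1] says that $\mathcal P$ is constant and $\mathcal QR$ is affine in $x$.

The closest earlier work concerns nonlinear filtering. Brockett, Clark and Mitter related finite-dimensional filters to a Lie algebra [3], and Hijab introduced its deterministic counterpart [4]. Beneš [5] and Yau [6] found solvable models whose drift is affine up to a gradient. A long series of papers by Yau and collaborators showed that there are no other finite-dimensional algebras of maximal rank when the noise matrix is square and orthogonal [7]. See Ref. [8] for further results.

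In control terms, that theory assumes $p=n$ and $BB^T=1$, which excludes even Eq. (1). We assume neither. We also do not assume that a Lie algebra is finite-dimensional, or that the solution has a particular form.

***Finite-dimensional solutions.*** Consider an extremal for a continuous $x_d$. We call it *nondegenerate* if the linearized boundary value problem has only the zero solution. Nearby data then determine a unique nearby extremal. Here the nearby desired trajectories are piecewise continuous, and distance is measured uniformly. Denote the cost of this extremal by $V(x_0,x_1;x_d)$.

We say that the problem has a *finite-dimensional solution* if, near at least one nondegenerate extremal,
$$V(x_0,x_1;x_d)=W\big(x_0,x_1,\theta(x_d)\big), \tag{4}$$
where $\theta$ is a continuous map into some $\mathbb R^N$ and $W$ is an arbitrary function. This covers every formula built from finitely many integrals of $x_d$. It also covers every scheme that first integrates finitely many differential equations driven by $x_d$ and then returns the cost for all boundary states, as linear-quadratic theory does.

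For a free terminal state we impose $\lambda(t_1)=0$ and omit $x_1$. In that case, for $\varepsilon>0$, an uncontrolled trajectory used as its own $x_d$ is nondegenerate, and near it $V$ is the true minimal cost (Appendix C). Our nonexistence statements therefore apply to the Bellman function itself.

We use two assumptions.

**(A)** *Strong accessibility* [9]. The $B_k$ and their iterated Lie brackets with $R,B_1,\dots,B_p$ span $\mathbb R^n$ at some point.

**(E)** *No escape at finite cost.* A trajectory on a bounded open time interval is bounded whenever $x$ and $u$ are square integrable.

Assumption (E) holds if $|R|\le C(1+|x|^3)$ and $|B|\le C(1+|x|^2)$, as one sees by differentiating $\log(1+|x|^2)$.

***Classification for $\varepsilon>0$.*** No rank condition on $B$ is needed here.

**Theorem 1.** *Assume (A) and (E), and fix $S$ and $\varepsilon>0$. The following are equivalent.*

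*(a) The problem has a finite-dimensional solution. It does not matter whether the terminal state is fixed or free.*

*(b) On some open set of $(x,\lambda)$ there is a finite vector $\mu$ of smooth functions, containing the components of $x$, that obeys a linear equation $\dot\mu=M(x_d)\mu$ along extremals for all constant $x_d$ in an open set.*

*(c) The matrix $g=BB^T$ is constant. Moreover, there are a matrix $A$, a vector $b$, an analytic function $\phi$ and a polynomial $\kappa$ of degree at most two such that, on all of $\mathbb R^n$,*
$$R=Ax+b+g\nabla\phi,\qquad \tfrac12\nabla\phi^Tg\nabla\phi+(Ax+b)\cdot\nabla\phi=\kappa. \tag{5}$$

In case (c), the shifted co-state $\tilde\lambda=\lambda-\varepsilon^2\nabla\phi(x)$ satisfies
$$\dot x=Ax+b-\varepsilon^{-2}g\tilde\lambda,\qquad -\dot{\tilde\lambda}=A^T\tilde\lambda+\varepsilon^2\nabla\kappa+S(x-x_d). \tag{6}$$
These equations are linear, and $N=2n+1$ functionals suffice. Condition (c) involves neither $S$ nor $\varepsilon$. A local solution for one choice of weights therefore implies a global solution for every $S$ and every $\varepsilon>0$.

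The class (5) contains nonlinear systems, but all of their uncontrolled trajectories are unbounded.

**Theorem 2.** *Assume (A) and condition (c). If one solution of $\dot x=R(x)$ is bounded for $t\ge0$, then $R$ is affine.*

Consequently, under (A) and (E), a nonlinear drift with an equilibrium, a limit cycle or a compact attractor admits no finite-dimensional solution for any $\varepsilon>0$.

The main step is an estimate. Let $V^-(a)$ be the least cost of arriving at a state $a$, and $V^+(a)$ the least cost of leaving it. Equation (4) implies that every function in the Lie algebra of the problem is bounded, on both optimal arcs, by a multiple of
$$\rho=(1+V^-+V^+)^{1/2}.$$
The co-states of the two arcs differ at $a$ by $\nabla\rho^2$. It follows that $\rho$, and with it the state, grows at most linearly along the motions of state space that the algebra generates. Such slow growth forces the form (5). Complete proofs are in the Supplemental Material.

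***Necessity of the linearizing assumption.*** Now let $\varepsilon=0$. Suppose that $B$ has rank $p<n$ everywhere and is *involutive*, meaning that each $[B_k,B_l]$ lies in the range of $B$. This includes every system with a single nonvanishing input field.

The range of $B$ is then tangent to a foliation. Motion along a leaf costs nothing, so the position on the leaf becomes the control, as in Goh's transformation [10]. The boundary conditions prescribe the initial and terminal leaves. The outer equations determine the position on the leaf by an algebraic equation, and we include invertibility of its Jacobian in the definition of nondegeneracy. Definition (4) is otherwise unchanged.

**Theorem 3.** *Assume (A), and let $B$ be involutive and of constant rank $p<n$. The outer equations, with both boundary leaves prescribed, have a finite-dimensional solution if and only if $\mathcal P$ is constant and $\mathcal QR$ is affine.*

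No growth condition is required. Within this class, Ref. [1] found all the solvable systems.

***Noisy systems.*** Replace $u\,dt$ by $u\,dt+\sqrt\nu\,dw$, where $w$ is a Wiener process, $\nu>0$, and the equation is read in the Stratonovich sense. The substitution $V=-\nu\varepsilon^2\log\psi$ makes the Bellman equation linear [11]. Its Feynman–Kac propagator is
$$K_{x_d}\varphi(a)=\mathbb E_a\Big[\varphi(x(t_1))\exp\Big(-\frac1{2\nu\varepsilon^2}\int_{t_0}^{t_1}(x-x_d)^TS(x-x_d)\,dt\Big)\Big]. \tag{7}$$
The expectation refers to the uncontrolled diffusion started at $a$, and exploding paths have weight zero.

Here a finite-dimensional solution means that, for some $N$ and every sufficiently short horizon, the operator $K_{x_d}$ is determined by $N$ continuous functionals of $x_d$.

**Theorem 4.** *Let (A) hold at every point, and fix $S$ and $\varepsilon,\nu>0$. A finite-dimensional solution exists if and only if $g=BB^T$ is constant and the Itô drift has the form $Ax+b+g\nabla\phi$, where*
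$$\frac\nu2\operatorname{tr}(g\nabla^2\phi)+\frac12\nabla\phi^Tg\nabla\phi+(Ax+b)\cdot\nabla\phi \tag{8}$$
*is a polynomial of degree at most two.*

The same kernel propagates the unnormalized filter when the full state is observed in white noise. Theorem 4 thus reaches the conclusion of Ref. [7] for analytic diffusions with degenerate and state-dependent noise, with the hypothesis placed on the propagator.

***Results for two-dimensional systems.*** The damped pendulum of Ref. [1] and the FitzHugh–Nagumo model controlled through its activator satisfy (A) and (E), and both have equilibria. They have finite-dimensional solutions at $\varepsilon=0$ and at no other value of $\varepsilon$. If the control acts on the inhibitor instead, the FitzHugh–Nagumo model has none for any $\varepsilon\ge0$.

A nonlinear member of the class (5) is Eq. (1) with $R=\sqrt{1+y^2}$. Here $u^2$ equals $\dot y^2+y^2+1$ up to a total derivative. For $S=\operatorname{diag}(s_1,s_2)$ and every $\varepsilon>0$, the optimal position obeys the linear equation
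$$\varepsilon^2\big(x^{(4)}-\ddot x\big)-s_2(\ddot x-\dot y_d)+s_1(x-x_d)=0. \tag{9}$$
In agreement with Theorem 2, the uncontrolled particle accelerates forever.

With noise, Beneš's force $R=\nu\tanh y$ satisfies the condition of Theorem 4 although it has equilibria. Theorem 2 therefore does not carry over to noisy systems.

***Conclusions.*** Under the stated assumptions, every finite-dimensional solution of optimal tracking comes from a linear structure, and the theorems list these structures. For a nonlinear drift with any bounded motion, such a solution can occur only at $\varepsilon=0$. If the input fields are independent and involutive, it occurs exactly under the linearizing assumption.

We have not treated semidefinite weights, systems that are only smooth, or noninvolutive input fields at $\varepsilon=0$.

---

# Supplemental Material

## Appendix A: From finitely many functionals to a Lie algebra

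A linear change of $x$ and a scaling of $u$ give $S=1$ and $\varepsilon=1$. Condition (c) is unaffected, up to a rescaling of $\phi$ and $\kappa$.

Put $q=-\lambda$, and write $\eta$ for the desired trajectory or its current value. The optimality conditions become $\dot G=\{H_\eta,G\}$, where
$$H_\eta=\tfrac12|B^Tq|^2+q\cdot R-\tfrac12|x-\eta|^2,\qquad \{G,G'\}=\partial_qG\cdot\partial_xG'-\partial_xG\cdot\partial_qG'. \tag{S1}$$
The state is $X_\eta=\eta+\nabla_\eta H_\eta$. Here this is just $x$, but in Appendix E it will depend on $\eta$.

For a ball $O\subset\mathbb R^n$, let $\mathfrak g$ be the span of $1$ and the components of
$$\{H_{\eta_1},\{\dots,\{H_{\eta_k},X_\eta\}\dots\}\},\qquad k\ge0,\quad \eta_1,\dots,\eta_k,\eta\in O. \tag{S2}$$
For the Hamiltonian (S1), this is the smallest space that contains $1,x_1,\dots,x_n$ and is invariant under
$$D=\{H_0,\cdot\}\qquad\text{and}\qquad \{\cdot,x_i\}=\partial/\partial q_i .$$
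It does not depend on $O$, and its elements are polynomials in $q$. It is a Lie algebra, because the functions whose bracket preserves $\mathfrak g$ form a Lie algebra containing the $H_\eta$ and $X_\eta$.

The following lemma is a simple form of the universal input argument [12].

**Lemma 1.** *Suppose that evaluation at phase space points $\zeta_1,\dots,\zeta_m$ maps $\mathfrak g$ onto $\mathbb R^m$. Then there is a piecewise constant $\eta(t)\in O$, on an arbitrarily short interval, for which the extremals starting at the $\zeta_j$ have states $x^1,\dots,x^m$ that are affinely independent in $L^2$. The same holds for extremals ending at the $\zeta_j$.*

*Proof.* Take $\tau_0$ so small that, for every $\eta(t)\in O$ and every duration below $\tau_0$, the extremals exist and evaluation at their endpoints is still onto.

Let $\mathcal W\subset\mathbb R^m$ be spanned by $(1,\dots,1)$ and the vectors $(x_i^1(t),\dots,x_i^m(t))$, where $t$ is not a switching time. Choose a piecewise constant $\eta$ of duration below $\tau_0$ that maximizes $\dim\mathcal W$.

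Appending short pieces with values $\eta_1,\dots,\eta_k,\eta'$ cannot enlarge $\mathcal W$. Let the last duration tend to zero, and differentiate with respect to each of the others at zero. This shows that $\mathcal W$ contains the values of all functions (S2) at the endpoints. Hence $\mathcal W=\mathbb R^m$, which is the claimed independence. The argument also works backward in time. ∎

**Consequence of (a).** Let $\Sigma$ be the whole phase space if the terminal state is fixed, and the set $\{q=0\}$ if it is free. We claim that Eq. (4) implies
$$\dim\mathfrak g|_\Sigma\le N+1. \tag{S3}$$

Take $O$ to be a small ball around $x_d(t_1)$. Suppose that (S3) fails. By analyticity, there are $m=N+2$ points of $\Sigma$, arbitrarily close to the endpoint of the reference extremal, at which evaluation is onto.

Replace $x_d$ on a short final interval by the function from Lemma 1. The extremals ending at these points have data in the domain of Eq. (4), and their states are affinely independent. Keep their boundary states fixed and vary $x_d$. By stationarity, their costs $V^j$ satisfy
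$$\delta(V^j-V^1)=-\int(x^j-x^1)\cdot\delta x_d\,dt,\qquad j=2,\dots,m.$$
These $N+1$ differentials are independent. Hence $(V^j-V^1)_{j\ge2}$ is injective on a small $(N+1)$-dimensional ball of desired trajectories, and by Eq. (4) so is $\theta$. A continuous injection of such a ball into $\mathbb R^N$ contradicts invariance of domain. This proves (S3).

**Consequence of (b).** The span of $1$ and the components of $\mu$ is invariant under the $\{H_\eta,\cdot\}$. It therefore contains the restriction of $\mathfrak g$ to an open set. By analyticity, $\mathfrak g$ is finite-dimensional.

Thus each of (a) and (b) implies that $\mathfrak g|_{q=0}$ is finite-dimensional.

## Appendix B: The growth estimate

Let $\mathcal F$ consist of the elements of $\mathfrak g$ that do not depend on $q$.

**Lemma 2.** *Assume (E) and $\dim\mathfrak g|_{q=0}<\infty$. Then $\mathcal F$ is finite-dimensional, and there is a nonempty open set $U$ of states with the following property. Let $G\in\mathfrak g$, and suppose that $T=\{G,\cdot\}$ maps a subspace $\mathcal E\subset\mathcal F$ into itself. Then for every $f\in\mathcal E$:*

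*(i) For $a\in U$ and all real $s$, we have $|(e^{sT}f)(a)|\le c+C|s|$, where $C$ does not depend on $a$.*

*(ii) If $f\ge0$ on $U$, then $e^{sT}f\ge0$ on $U$ for all real $s$.*

*Proof.* The first assertion holds because restriction to $q=0$ is injective on $\mathcal F$.

*Step 1: Extremals with a free end.* Choose $\zeta_1,\dots,\zeta_m$ in $\{q=0\}$ such that evaluation is an isomorphism from $\mathfrak g|_{q=0}$ onto $\mathbb R^m$. Take $\eta^-$ on $[0,\tau]$ from Lemma 1.

Let $\zeta(t)$ be any extremal for $\eta^-$ on $[0,\tau]$ with $q(0)=0$. There are numbers $c_j$ such that
$$G(\zeta(t))=\sum_jc_jG(\zeta_j(t))\qquad\text{for all }G\in\mathfrak g \tag{S4}$$
holds at $t=0$. The identity propagates across each interval on which $\eta^-$ is constant. Indeed, both sides are analytic in $t$, and all their derivatives agree at the left endpoint.

In particular, $\sum c_j=1$ and $x=\sum c_jx^j$. Affine independence gives $|c_j|\le C(1+\|x\|_{L^2})$. Therefore
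$$|G(\zeta(t))|\le C_G(1+\|x\|_{L^2}). \tag{S5}$$
The backward version of Lemma 1 gives a function $\eta^+$ for which (S5) holds on all extremals that end with $q=0$.

*Step 2: Two Bellman functions.* Let $V^-(a)$ be the infimum of the cost for $\eta^-$ over trajectories ending at $a$. Let $V^+(a)$ be the infimum for $\eta^+$ over trajectories starting at $a$. In both cases the other end is free. Put
$$\rho=(1+V^-+V^+)^{1/2},\qquad U=\{\rho<\infty\}.$$
If the two time intervals are short enough, $U$ is nonempty.

The functions $V^\pm$ are lower semicontinuous, and the infima are attained when finite. To see this, take $a_k\to a$ and controls of bounded cost. A subsequence of the controls converges weakly. Since the system is affine in the control, the trajectories converge locally uniformly as long as the limit trajectory exists. By Fatou's lemma the limit has finite cost, so by (E) it exists on the whole interval.

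For $a\in U$, the minimizers are extremals with $q=0$ at the free end. Let $q^\pm$ be their values of $q$ at $a$. Freezing the controls and moving $a$ produces $C^1$ functions that touch $V^-$ and $V^+$ from above at $a$. Their gradients there are $q^-$ and $-q^+$. In particular, $U$ is open.

Equation (S5) gives
$$|G(a,q^\pm)|\le C_G\,\rho(a)\qquad\text{for all }G\in\mathfrak g. \tag{S6}$$
Taking for $G$ the components of the state shows that the sublevel sets of $\rho$ are compact.

*Step 3: Moving the junction.* Let $\beta(a)\in\mathcal E^*$ denote evaluation at $a$, and give $\mathcal E^*$ a Euclidean norm. Fix $a_0\in U$ and $k>0$, and define
$$P_s(a)=k\,\big|e^{-sT^*}\beta(a)-\beta(a_0)\big|^2,\qquad m(s)=\min_a\,[\rho(a)+P_s(a)].$$
For bounded $s$ the minimizers stay in a compact set, so $m$ is locally Lipschitz.

Let $a$ be a minimizer, and let $h\in\mathcal E$ be the derivative of $P_s$ with respect to $\beta$ at $\beta(a)$. Then
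$$\nabla P_s(a)=\nabla h(a),\qquad \partial_sP_s(a)=-(Th)(a).$$
The point $a$ remains a local minimizer when $V^\pm$ are replaced by the touching functions. Hence
$$q^+=q^-+2\rho(a)\nabla h(a).$$
Now $Th=\partial_qG\cdot\nabla h$ does not depend on $q$. Integrating along the segment from $q^-$ to $q^+$ gives
$$G(a,q^+)-G(a,q^-)=2\rho(a)\,(Th)(a). \tag{S7}$$

By (S6), $|(Th)(a)|\le C_G$. Thus $|m'(s)|\le C_G$ almost everywhere, and $m(s)\le\rho(a_0)+C_G|s|$, uniformly in $k$.

Let $k\to\infty$. Compactness and lower semicontinuity yield a point $a_s$ with
$$\rho(a_s)\le\rho(a_0)+C_G|s|,\qquad (e^{sT}f)(a_0)=f(a_s)\quad\text{for all }f\in\mathcal E.$$
This proves (ii). Together with $|f|\le C_f\rho$, it proves (i). ∎

Finitely many points of $U$ determine an element of $\mathcal E$. So (i) implies that all eigenvalues of $T|_{\mathcal E}$ have zero real part.

## Appendix C: Normal form and proof of Theorem 1

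We let vector fields act on functions as derivations. For $f,h\in\mathcal F$, put
$$\Gamma(h,f)=\{Dh,f\}=\sum_k(B_kh)(B_kf)\in\mathcal F.$$
We have $Df\in\mathcal F$ exactly when $\Gamma(f,f)=0$, and in that case $Df=Rf$.

Two facts will be used repeatedly. First,
$$B_kR^jf=0\ \text{ for all }k,j\quad\Longrightarrow\quad f\text{ is constant}. \tag{S8}$$
Indeed, the span of the $R^jf$ is invariant under $R$ and annihilated by the $B_k$. It is therefore annihilated by all the fields in (A), and $\nabla f$ vanishes on an open set.

Second, if $h$ and $f,Df,\dots,D^jf$ lie in $\mathcal F$, then
$$\{D^{j+1}h,f\}=(-1)^j\,\Gamma(h,D^jf). \tag{S9}$$
To prove this, use
$$\{D^{i+1}h,D^lf\}=D\{D^ih,D^lf\}-\{D^ih,D^{l+1}f\}.$$
Induction on $i$ shows that $\{D^ih,D^lf\}=0$ for $i+l\le j$. The same identity with $i+l=j$ then gives (S9).

We now derive (c) from the conclusions of Lemma 2.

**Step 1: Elements of $\mathcal F$ that are bounded below on $U$ are constant.** Let $\mathcal N$ be the span of the elements of $\mathcal F$ that are nonnegative on $U$. By polarization, it contains every $\Gamma(h,f)$.

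Suppose that $\mathcal N\ne\mathbb R$. By (S8) there is a largest $j$ such that $D^i\mathcal N\subset\mathcal F$ for all $i\le j$. Choose $f\in\mathcal N$, nonnegative on $U$, with $D^{j+1}f\notin\mathcal F$. Put $h=D^jf$, so that $\Gamma(h,h)\ne0$.

By (S9), the operator $T=(-1)^j\{D^{j+1}h,\cdot\}$ preserves $\mathcal N$, and $Tf=\Gamma(h,h)\ge0$. Lemma 2 shows that, for $a\in U$, the function $s\mapsto(e^{sT}f)(a)$ is nonnegative and nondecreasing. It therefore has a finite limit as $s\to-\infty$.

This function is also an exponential polynomial with imaginary exponents, so it is constant. Thus $\Gamma(h,h)=0$ on $U$, and hence everywhere. This is a contradiction.

In particular, every $\Gamma(h,f)$ is constant, including $g_{ij}=\Gamma(x_i,x_j)$.

**Step 2: Elements of $\mathcal F$ are affine.** Let $f\in\mathcal F$ be nonconstant, and let $j$ be the least index for which some $B_kR^jf\ne0$. Then $R^jf\in\mathcal F$, and
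$$\sum_k\big((\operatorname{ad}_R^jB_k)f\big)^2=\sum_k(B_kR^jf)^2=\Gamma(R^jf,R^jf)$$
is a positive constant. Hence $f$ has no critical point.

For any $f\in\mathcal F$, the element $f-\nabla f(0)\cdot x$ has a critical point at the origin. It is therefore constant.

**Step 3: Every element of $\mathfrak g$ has the form $v\cdot q+r(x)$ with constant $v$.** Let $\mathfrak t$ denote the elements of this form.

Consider first any element $Y(x)\cdot q+r(x)$ of $\mathfrak g$. The components of $Y$ lie in $\mathcal F$, so $Y=Lx+v$. We claim that
$$\operatorname{tr}L^2\le0,\qquad\text{and}\qquad L^2=0\ \Longrightarrow\ L=0. \tag{S10}$$
Apply Lemma 2 with $\mathcal E=\mathcal F$ and $T=Y\cdot\nabla$. The eigenvalues of $L$ are imaginary, which gives the inequality. If $L^2=0$, then
$$e^{sT}x=x+sY+\tfrac12s^2Lv.$$
By Lemma 2(i), $Lv=0$ and $Y$ is bounded on $U$. By Step 1, $Y$ is constant. This proves (S10).

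Let $E$ be the space of vectors $v$ that occur in $\mathfrak t$. Choose $\xi_v=v\cdot q+r_v(x)\in\mathfrak t$, linear in $v\in E$. Since $D(c\cdot x)=gc\cdot q+c\cdot R$, the space $E$ contains the range of $g$, and
$$D(c\cdot x)-\xi_{gc}\in\mathcal F.$$

The brackets $\{\xi_v,\xi_w\}$ lie in $\mathcal F$. They play the role of Wong's matrix [13], and as in Ref. [7] the aim is to prove them constant. The numbers
$$\gamma(v,w,z)=z\cdot\nabla\{\xi_v,\xi_w\}$$
are skew in $v,w$. By the Jacobi identity, their cyclic sum vanishes for $v,w,z\in E$.

Write $g=\sum_ie_ie_i^T$ with linearly independent $e_i$. We write arguments of $\gamma$ as subscripts and abbreviate $e_i$ by $i$.

Because $g$ is constant, $D\xi_v$ has degree at most one in $q$. Moreover,
$$\{D\xi_v,c\cdot x\}=-\{\xi_v,D(c\cdot x)\}=-\{\xi_v,\xi_{gc}\}+\text{const}.$$
The matrix $L_v$ associated with $D\xi_v$ is therefore given by
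$$L_vz=-\sum_i\gamma_{viz}\,e_i,\qquad \operatorname{tr}L_v^2=\sum_{i,j}\gamma_{vij}\gamma_{vji}. \tag{S11}$$
If all $\gamma_{vij}$ vanish for a given $v$, then $L_v^2=0$, and so $L_v=0$ by (S10).

The cyclic identity reads $\gamma_{ijv}=\gamma_{vji}-\gamma_{vij}$. Squaring, summing and using (S10) gives
$$\sum_{i,j}\gamma_{ijv}^2=2\sum_{i,j}\gamma_{vij}^2-2\operatorname{tr}L_v^2\ \ge\ 2\sum_{i,j}\gamma_{vij}^2. \tag{S12}$$
Sum this inequality over $v=e_k$. The same sum of squares appears on both sides, so every $\gamma_{kij}$ vanishes. Hence $L_{e_k}=0$, and (S11) gives $\gamma_{kiz}=0$ for all $z$.

The left side of (S12) now vanishes for every $v\in E$. Thus $L_v=0$ for all $v$, and $D\mathfrak t\subset\mathfrak t$. Since also $\{\mathfrak t,\mathfrak t\}\subset\mathcal F$, we conclude that $\mathfrak g=\mathfrak t$.

**Step 4: The gradient shift.** By (S8) and (S9), no nonzero linear function of $x$ commutes with all of $\mathfrak g$. Hence $E=\mathbb R^n$.

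The elements $G$ with $\{G,\mathfrak g\}\subset\mathbb R$ include $1$ and the $x_i$. They form a $D$-invariant space, because $\{DG,G'\}=-\{G,DG'\}$ for such $G$. They therefore exhaust $\mathfrak g$.

Thus $\mathfrak g$ contains the components of a vector $\xi=q+r(x)$ for which $\partial_ir_j-\partial_jr_i$ is constant. After subtracting a linear field, we have $r=\nabla\phi$.

The coordinates $(x,\xi)$ are canonical, and $Dx$ and $D\xi$ are affine in them. Hence $H_0$ is a polynomial of degree at most two in $(x,\xi)$. Substituting $q=\xi-\nabla\phi$ in (S1) yields Eq. (5). This proves that each of (a) and (b) implies (c).

**The converse.** Assume (c). The Hamiltonian is quadratic in $(x,\xi)$, which gives Eq. (6) and hence (b).

The pair $(A,g)$ is controllable. Indeed, if $c^TA^jg=0$ for all $j$, then (S8) applies to $c\cdot x$ and gives $c=0$.

The trajectories are exactly the curves with $\dot x-Ax-b$ in the range of $g$. Write $|v|_g^2=v^Tg^+v$, where $g^+$ is the pseudoinverse. The control of least norm satisfies
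$$\tfrac12|u|^2=\tfrac12|\dot x-Ax-b|_g^2+\kappa(x)-\frac{d}{dt}\phi(x). \tag{S13}$$
Let $\kappa_2$ be the quadratic part of $\kappa$. Since the left side is nonnegative, scaling a variation $\delta$ shows that
$$I(\delta)=\int\Big[\tfrac12|\dot\delta-A\delta|_g^2+\kappa_2(\delta)\Big]dt\ \ge0 \tag{S14}$$
whenever $\delta$ vanishes at both ends and $\dot\delta-A\delta$ lies in the range of $g$.

For a solution $(\delta,\delta\xi)$ of the linearized boundary value problem, integrating $d(\delta\xi\cdot\delta)/dt$ gives
$$2I(\delta)+\|\delta\|_{L^2}^2=0.$$
So $\delta=0$, and then $\delta\xi=0$ by controllability. Every extremal with fixed ends is therefore nondegenerate, and by (S14) it is the unique minimizer.

By (S13), the function $V+\phi(x_1)-\phi(x_0)$ is quadratic in $(x_0,x_1,x_d)$. Hence $V(x_0,x_1;x_d)-V(x_0,x_1;0)$ is affine in $(x_0,x_1)$. Its $2n+1$ coefficients serve as $\theta$.

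For a free terminal state, take an uncontrolled trajectory as $x_d$. The cost vanishes at $u=0$, and its second variation is $\|\delta u\|^2+\|\delta x\|^2$. This extremal is therefore nondegenerate. For nearby data, the cost is strictly convex on a fixed small ball of controls, and controls outside the ball cost more than $u=0$.

Thus $V$ is the true minimum. This argument does not use (c). Under (c), the minimum equals $\min_{x_1}V(x_0,x_1;x_d)$ and depends on $x_d$ only through $\theta$. This proves (a) in both versions. ∎

## Appendix D: Systems with a bounded trajectory

We prove Theorem 2. Differentiating Eq. (5) shows that, along an uncontrolled trajectory, $\xi=\nabla\phi(x)$ satisfies
$$\dot x=Ax+b+g\xi,\qquad \dot\xi=-A^T\xi+\nabla\kappa(x). \tag{S15}$$
This system is linear. So the flow of $R$ is complete, and its trajectories are exponential polynomials.

**Step 1: There is an equilibrium.** A trajectory bounded for $t\ge0$ has the form $\bar x+\delta(t)$, where $\delta$ and $\int_0^t\delta$ are bounded. Averaging the first equation of (S15) shows that $A\bar x+b$ lies in the range of $g$. The constant curve $\bar x$ is therefore a trajectory. Let $\bar u$ be its control of least norm.

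Integrate (S13) along the uncontrolled trajectory and expand around $\bar x$. The terms linear in $\delta$ and the boundary terms are bounded, so
$$0=\tfrac t2|\bar u|^2+I_{[0,t]}(\delta)+O(1).$$
By controllability, $\delta$ extends to $[-1,t+1]$ with zero boundary values and a bounded additional contribution to $I$. Hence (S14) bounds $I_{[0,t]}(\delta)$ from below, uniformly in $t$. It follows that $\bar u=0$, that is, $R(\bar x)=0$.

**Step 2: Convexity properties of $\phi$.** Move $\bar x$ to the origin, and absorb the second-order Taylor polynomial of $\phi$ into $A$, $b$ and $\kappa$. Then $\phi=O(|x|^3)$ and $b=0$. Equation (5) forces $\kappa=0$.

The flow of $R$ is now
$$x\mapsto e^{tA}\big(x+\mathcal G_t\nabla\phi(x)\big),\qquad \mathcal G_t=\int_0^te^{-sA}g\,e^{-sA^T}ds.$$
For $t>0$ the matrix $\mathcal G_t$ is positive definite. Put $\Pi_t=\mathcal G_t^{-1}$. Since the flow is a diffeomorphism, $\Pi_t+\nabla^2\phi(x)$ is invertible. It is positive definite for small $t$, and hence for all $t>0$.

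We use the classical Riccati limit [14]. The matrices $\Pi_t$ decrease and satisfy $\dot\Pi=\Pi A+A^T\Pi-\Pi g\Pi$. Their limit $\Pi\ge0$ therefore obeys
$$\Pi A+A^T\Pi=\Pi g\Pi,\qquad \Pi+\nabla^2\phi\ge0. \tag{S16}$$

Let $E^s,E^c,E^u$ be the stable, center and unstable subspaces of $A$. Suppose that $Av=\alpha v+v'$ with $\operatorname{Re}\alpha\le0$ and $\Pi v'=0$. Then (S16) gives
$$2\operatorname{Re}\alpha\;v^*\Pi v=(\Pi v)^*g\,\Pi v.$$
So $g\Pi v=0$ and $A^T\Pi v=-\alpha\Pi v$. Controllability gives $\Pi v=0$. By induction along Jordan chains, $\Pi$ vanishes on $E^s\oplus E^c$.

Thus $\phi$ is convex along $E^s\oplus E^c$. Replacing $(A,\phi)$ by $(-A,-\phi)$ shows that it is concave along $E^u\oplus E^c$.

For $v\in E^c$ we get $v^T(\Pi+\nabla^2\phi)v=0$, and hence $\nabla^2\phi\,v=0$. Therefore $\phi$ depends only on $(y,z)\in E^s\oplus E^u$. It is convex in $y$ and concave in $z$.

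**Step 3: The function $\phi$ vanishes.** Otherwise, let $\phi_m$ be its lowest nonzero Taylor term, of degree $m\ge3$. As a limit of rescalings of $\phi$, it is convex in $y$ and concave in $z$. Equation (5) gives $Ax\cdot\nabla\phi_m=0$, so $\phi_m$ vanishes on $E^s$ and on $E^u$.

Let $\chi$ be the part of $\phi_m$ of highest degree in $y$. By rescaling $y$, it has the same convexity properties, and $\chi(y,0)=0$.

If its degree in $y$ were at least two, convexity would give $\chi\ge0$. A nonnegative concave function on $E^u$ is constant, so $\chi$ would vanish. Hence $\phi_m$ has degree at most one in $y$, and likewise in $z$. This contradicts $m\ge3$.

Thus $\phi=0$, and $R$ is affine. ∎

## Appendix E: The outer equations

We prove Theorem 3. Take $S=1$. Only the range of $B$ matters, so we may take its columns orthonormal.

Locally, the leaves are the level sets of an analytic submersion $z(x)\in\mathbb R^{n-p}$. Along trajectories, $\dot z=F(x)$ with $F=dz\,R$. The condition $B^T\lambda=0$ means that $\lambda=-dz^Tq$.

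In coordinates adapted to the leaves, the remaining outer equations say two things. First, the state is a critical point $X_\eta(z,q)$ of
$$q\cdot F(x)-\tfrac12|x-\eta|^2 \tag{S17}$$
on the leaf $z$. Second, $(z,q)$ obeys Hamilton's equations for the critical value $H_\eta(z,q)$. As before, $X_\eta=\eta+\nabla_\eta H_\eta$.

Assume that a finite-dimensional solution exists. Lemma 1 and the proof of (S3) show that the space $\mathfrak g$ of (S2), defined near the endpoint of the reference extremal, is finite-dimensional.

The differences $H_\eta-H_{\eta_0}$ lie in $\mathfrak g$, since they are integrals of $X_\eta-\eta$. The Lie algebra $\mathfrak l$ generated by $1$ and the $H_\eta$ is therefore contained in $\mathfrak g+\mathbb RH_{\eta_0}$. It is finite-dimensional, so it also contains all $\eta$-derivatives of $H_\eta$.

**Step 1: Analytic continuation.** The critical points of (S17) are parametrized by triples $(x,q,w)$, where $w$ is normal to the leaf at $x$ and
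$$\eta=x+w-\mathcal P\nabla(q\cdot F).$$
These triples form a vector bundle over $\mathbb R^n$. The Hessian of (S17) along the leaf is $\mathcal C-1$, where
$$\mathcal C=\operatorname{Hess}(q\cdot F)+w\cdot\mathrm{II}.$$
Here $\operatorname{Hess}$ is the intrinsic Hessian of the leaf and $\mathrm{II}$ is its second fundamental form. The operator $\mathcal C$ is symmetric and depends linearly on $(q,w)$.

Call a triple *regular* if $1-\mathcal C$ is invertible. A regular triple defines an analytic germ of $H$, and
$$\nabla_\eta X_\eta=(1-\mathcal C)^{-1}\mathcal P. \tag{S18}$$

The algebra $\mathfrak l$ of such a germ has dimension at most $d$ exactly when the algebra generated by $1$, $H_\eta$ and its $\eta$-derivatives at a single $\eta$ does. This condition is the vanishing of minors built from Taylor coefficients of $H$. Over each chart of the foliation, these minors are analytic functions of the triple divided by powers of $\det(1-\mathcal C)$. The condition does not depend on the chart.

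By the identity theorem, $\mathfrak l$ is therefore finite-dimensional at every regular triple. Nearby triples have the same algebra. Hence a basis $\mu(z,q)$ of $\mathfrak l$ can be continued along every path of regular triples, with fixed structure constants. So can the analytic matrix $\alpha$ defined by
$$X_\eta(z,q)=\alpha(\eta)\,\mu(z,q). \tag{S19}$$

The triples $(x,0,0)$ are regular and have $\eta=x$. Since $\mathbb R^n$ is simply connected, continuation along them defines $\alpha$ as an analytic function on all of $\mathbb R^n$.

**Step 2: The leaves are flat and $F$ is affine along them.** Suppose that $\mathcal C\ne0$ at some triple. After changing the sign of $(q,w)$ if necessary, the ray $(x,sq,sw)$ has a first irregular point $s_*>0$. Along the ray, $\eta(s)$ is affine in $s$.

Put $c=dz(x)^Tq$. Since $z(X_\eta(z,q))=z$, the function $c\cdot X_{\eta(s)}$ has differential $q\cdot dz$ at the point $(z,sq)$. For $s<s_*$ it follows that
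$$\frac{d}{ds}\mu(z,sq)=\big\{\mu,\;c^T\alpha(\eta(s))\,\mu\big\}(z,sq).$$
This is a linear differential equation for $\mu$ whose coefficients are bounded on $[0,s_*]$. So $\mu$ stays bounded.

By (S19), $\nabla_\eta X_\eta$ then stays bounded as $s\to s_*$, which contradicts (S18). Hence $\mathcal C=0$ for all triples. This means that $\mathrm{II}=0$ and that $F$ is affine along the leaves.

**Step 3: The leaves are parallel.** Leaves of a foliation of $\mathbb R^n$ are complete, so each leaf is a whole $p$-plane. Its point nearest to the origin is $z=\mathcal Q(x)x$. This map is an analytic retraction onto a closed connected submanifold $Z$ that meets each leaf exactly once, transversally. We obtain the global description
$$x=z+B(z)y,\qquad \dot z=R'(z)+B'(z)y,\qquad z\in Z,\quad y\in\mathbb R^p.$$

This is an affine control system with control $y$. Its Hamiltonian $H_\eta$ is a polynomial of degree two in $\eta$, and
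$$H_0=\tfrac12|B'^Tq|^2+q\cdot R'-\tfrac12|z|^2,\qquad X_\eta=z+\mathcal P(z)\eta+BB'^Tq. \tag{S20}$$
The space $\mathfrak g$ is now a finite-dimensional Lie algebra of functions on $T^*Z$ that are polynomial in $q$.

The reduced system satisfies (E). Indeed, any trajectory, together with $q=0$, is an extremal for $\eta(t)=x(t)$. If $x\in L^2$, a basis of $\mathfrak g$ then obeys a linear equation with integrable coefficients. Hence $z=X_0(z,0)$ is bounded.

The reduced system also satisfies (S8). If $B'_kR'^jf=0$ for all $k$ and $j$, then the pullback of $f$ to $\mathbb R^n$ satisfies the hypothesis of (S8).

The proof of Lemma 2 now applies on $Z$, with control $y$ and cost $\frac12\|x-\eta\|_{L^2}^2$. The sublevel sets of $\rho$ are compact because $|z|\le|X_0(z,q)|$. Step 1 of Appendix C uses only Lemma 2, (S8) and the form of $H_0$, so it applies as well.

By (S20), the entries of $\mathcal P(z)$ belong to $\mathcal F$. They are bounded, and therefore constant.

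**Step 4: The field $\mathcal QR$ is affine.** Now $Z$ is a linear subspace, and we may take $B$ constant. The algebra $\mathfrak g$ is generated by $1$, the $z_i$ and the $q\cdot B'_k$ under $D$ and mutual brackets.

By Steps 1 and 2 of Appendix C, $B'B'^T$ is constant and $\mathcal F$ consists of affine functions. The entries $\{q\cdot B'_k,z_i\}$ of $B'$ are thus affine and bounded, and hence constant. All the generators lie in $\mathfrak t$, so Step 3 of Appendix C gives $\mathfrak g=\mathfrak t$.

Let $E'=\{v:v\cdot q\in\mathfrak g\}$. It contains the columns of $B'$. For $v\in E'$,
$$D(v\cdot q)=-q\cdot\partial_vR'+v\cdot z.$$
So $\partial_vR'$ is a constant vector in $E'$. The functions that are constant along $E'$ are therefore preserved by $R'$ and annihilated by the $B'_k$. By (S8), $E'=Z$.

Thus $R'$ is affine, and so is $\mathcal QR=R'(z)+B'y$.

**The converse.** Under the linearizing assumption, the reduced problem is linear-quadratic and strictly convex [1]. It is controllable by (S8). The argument following (S14), with $\phi=\kappa=0$, gives nondegeneracy and Eq. (4) with $N=2(n-p)+1$. ∎

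## Appendix F: Noisy systems

We prove Theorem 4. Rescale so that $\nu=\varepsilon=1$ and $S=1$. Replace the Poisson bracket by the commutator, $q$ by $\nabla$, and (S1) by the operator
$$H_\eta=\tfrac12\sum_kB_k^2+R-\tfrac12|x-\eta|^2.$$
Define $\mathfrak g$ and $D$ as before. Let $\mathcal F$ consist of the multiplication operators in $\mathfrak g$.

Let $P_s^c$ be the propagator (7) for duration $s$ and constant $\eta=c$. It satisfies the backward and forward Kolmogorov equations in the sense of distributions. Since (A) holds everywhere, Hörmander's theorem [15] says that distributional solutions of either equation are smooth for $s>0$.

We first prove the conclusions of Lemma 2. Assumption (E) is not needed.

**Step 1: Differentiating the propagator.** Consider affine path functionals
$$\ell=c_0+\int c_1(t)\cdot x(t)\,dt$$
with piecewise constant $c_1$. Let $K_\eta^\ell$ be the operator (7) with $\ell$ inserted in the expectation. Let $\mathcal W(\eta)$ be the space of these operators, regarded as distribution kernels.

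This space is spanned by $K_\eta$ and its derivatives with respect to $\eta$. The invariance of domain argument of Appendix A gives $\dim\mathcal W(\eta)\le N+1$. The Gaussian weight in (7) makes the difference quotients converge uniformly. All these operators therefore map test functions to bounded continuous functions.

Fix a small $\tau_0$ such that paths from some open set survive until time $2\tau_0$ with positive probability. Call a piecewise constant $\eta$ of duration $\tau<\tau_0$ *maximal* if it maximizes $\dim\mathcal W(\eta)$ among all such functions. We claim that
$$GK_\eta\in\mathcal W(\eta),\qquad K_\eta G\in\mathcal W(\eta) \tag{S21}$$
for all $G\in\mathfrak g$ and all maximal $\eta$.

For $G=x_i$, let $\ell$ be the average of $x_i$ over the first, respectively the last, interval of length $s$. The product of $\ell$ and the weight is $O(s^{-1/2})$. Crossing a fixed spherical shell within that interval has probability $O(s)$, by Itô's formula for a cutoff function and the strong Markov property. We may thus restrict to paths that stay in a fixed ball during that interval.

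Dominated convergence then shows that $K_\eta^\ell$ tends to $x_iK_\eta$, respectively $K_\eta x_i$, as $s\to0$. The finite-dimensional space $\mathcal W(\eta)$ contains these limits.

Suppose next that the first inclusion in (S21) holds for $G$. Put a piece with value $c$ and duration $s$ in front of $\eta$, and call the result $\eta_s$. Then $P_s^c\,\mathcal W(\eta)\subset\mathcal W(\eta_s)$. For small $s$, the map $P_s^c$ is injective on $\mathcal W(\eta)$ by continuity. So equality holds, and $\eta_s$ is maximal. Consequently,
$$GP_s^cK_\eta=P_s^cY(s)\qquad\text{with }Y(s)\in\mathcal W(\eta).$$
Pairing with finitely many test functions shows that $Y$ is $C^1$. Differentiating at $s=0$ gives
$$[G,H_c]K_\eta=Y'(0)\in\mathcal W(\eta).$$
Induction proves the first inclusion for all of $\mathfrak g$. Appending the piece at the end and using the forward equation proves the second.

The map $f\mapsto fK_\eta$ is injective on analytic functions. Hence $\mathcal F$ is finite-dimensional.

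**Step 2: The analogue of (S6).** Fix a maximal $\eta$. Choose nonnegative test functions $\varphi^\pm$ such that the smooth functions
$$\psi^+=K_\eta\varphi^+,\qquad \psi^-=K_\eta^*\varphi^-$$
define a probability measure $d\pi=\psi^+\psi^-da$. Put $U=\{\psi^+\psi^->0\}$.

The measure $\pi$ is the law of the midpoint of a weighted path on $[0,2\tau]$. The path starts with density $\varphi^-$, carries the weight (7) on each half, and carries the final weight $\varphi^+$. With respect to this path measure, define
$$\rho(a)=\mathbb E\big[\,1+\|x\|_{L^2}\ \big|\ x(\tau)=a\,\big].$$
The Gaussian weight and Jensen's inequality give
$$C_0=\int e^{\rho^2/8}\,d\pi<\infty.$$

By (S21) and the Markov property, $G\psi^+/\psi^+$ and $G^*\psi^-/\psi^-$ are conditional expectations of affine path functionals. Hence, almost everywhere,
$$|\psi^-G\psi^+|+|\psi^+G^*\psi^-|\le C_G\,\rho\,\psi^+\psi^-. \tag{S22}$$

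**Step 3: The growth estimate.** Let $G,T,\mathcal E,\beta$ be as in Appendix B. Take a test function $0\le\chi\le1$ on $\mathcal E^*$, and put
$$\chi_s=\chi(e^{-sT^*}\beta),\qquad J(s)=\int\chi_s\,d\pi.$$
The commutators of $G$ with the components of $\beta$ are multiplication operators. The chain rule therefore gives $[G,\chi_s]=-\partial_s\chi_s$. Integration by parts yields
$$J'(s)=\int\chi_s\,\big(\psi^-G\psi^+-\psi^+G^*\psi^-\big)\,da. \tag{S23}$$

To justify this, insert a cutoff $k(x/r)$. The commutator $[G,k(x/r)]$ is a finite sum of terms $O(1/r)\,G'$, where each $G'\in\mathfrak g$ is an iterated commutator of $G$ with at least one coordinate. By the Jacobi identity, $G'$ commutes with $\beta$, and hence with $\chi_s$. By (S22), the error is $O(1/r)\int\rho\,d\pi$, which tends to zero as $r\to\infty$.

Wherever $J>0$, Jensen's inequality gives
$$\frac1J\int\chi_s\rho\,d\pi\le\sqrt{8\log(C_0/J)}. \tag{S24}$$
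By (S22)–(S24), the function $\sqrt{\log(C_0/J(s))}$ is Lipschitz with a constant independent of $\chi$. In particular, $J(0)>0$ implies $J(s)>0$ for all $s$.

Let $a\in U$, and let $O$ be a neighborhood of $\beta(a)$. Choose $\chi$ supported in $O$ and positive at $\beta(a)$. By (S22), $|\beta|\le C\rho$ almost everywhere on $U$. Equation (S24) therefore gives, for each $s$, a point $a_s\in U$ with
$$\beta(a_s)\in e^{sT^*}O,\qquad |\beta(a_s)|\le c+C|s|, \tag{S25}$$
where $C$ does not depend on $a$ or $O$.

Shrinking $O$ proves Lemma 2(ii). Applying (S25) to small neighborhoods of a basis $\beta(a_1),\dots,\beta(a_d)$ of $\mathcal E^*$ gives $\|e^{sT}\|\le C(1+|s|)$. Applying it once more, with $O$ the unit ball around $\beta(a)$, proves Lemma 2(i).

**Step 4: The normal form.** Steps 1–4 of Appendix C use Lemma 2, the Jacobi identity, and brackets of $H_0$ with operators of order at most one. The relations needed hold for commutators as well:

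- $[Dh,f]=\Gamma(h,f)$.
- $Df$ is a multiplication operator exactly when all $B_kf=0$, and then $Df=Rf$.
- For constant $g$, the operator $D(c\cdot x)$ has leading part $gc\cdot\nabla$, and $D(v\cdot\nabla+r)$ has order at most one.

We conclude that $g$ is constant and that $\mathfrak g$ is spanned by $1$, the $x_i$ and the operators $e^{-\phi}\partial_ie^\phi$.

The commutators of $e^\phi H_0e^{-\phi}$ with $x_i$ and $\partial_i$ thus lie in the span of $1$, $x$ and $\nabla$. So this operator has an affine first-order coefficient and a zeroth-order coefficient of degree at most two. The first is the Itô drift minus $g\nabla\phi$. The second is $-\kappa-\frac12|x|^2$, where $\kappa$ denotes the expression (8). This proves necessity.

**The converse.** Compare with the linear diffusion having drift $Ax+b$ and covariance $g$. By Girsanov's theorem, applied up to exit times from balls, and Itô's formula, the nonexploding paths have relative density
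$$\exp\Big(\phi(x_1)-\phi(x_0)-\int\kappa(x)\,dt\Big).$$
Given its endpoints, the linear diffusion is Gaussian. Its mean is affine in $(x_0,x_1)$, and its covariance does not depend on them.

The remaining integral in (7) is a finite Gaussian integral. It is therefore the exponential of a quadratic function of $(x_0,x_1,\eta)$. Hence
$$K_\eta(x_0,dx_1)=e^{\theta_0(\eta)+\theta_1(\eta)\cdot x_0+\theta_2(\eta)\cdot x_1}\,K_0(x_0,dx_1),$$
with $2n+1$ continuous functionals. ∎
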